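# A Sharp Complexity Threshold for Schrödinger–Bass Bridge Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barycenters based on the Schrödinger–Bass bridge (SBB) were recently proposed in encoder, decoder, symmetric and Markovian versions, together with a particle scheme for computing them. We ask what any such scheme can guarantee for a fixed number $N$ of point clouds, a setting in which the Wasserstein barycenter is a linear program of polynomial size. Our first result is a dichotomy covering all four models, all weights and all parameters. Either the barycenter problem is solvable in polynomial time up to an error that vanishes with the noise, or it is NP-hard even with an almost exponentially large additive error. For equal weights, volatility penalty $\beta$ and horizon $T$, the hard range is exactly $\beta T<N-1$ for the decoder and $\beta T<N-1+\sqrt{N(N-1)}$ for the symmetric model. It is empty for the other two models. Our second result is an approximation scheme for the decoder. Above the threshold it reaches every fixed accuracy in quasi-polynomial time. Below it, its running time is essentially optimal under the randomized Exponential Time Hypothesis.

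## 1 INTRODUCTION

The Schrödinger–Bass bridge transports one probability measure to another by controlling both the drift and the volatility of a diffusion. Nguyen, Nguyen, Ishwar and Aeron [18] used this directed cost to define four barycenter models. They proved existence, derived a particle descent scheme, and left convergence guarantees for future work.

One might expect efficient algorithms at least when there are few inputs. A Wasserstein barycenter of discrete measures is supported on weighted averages of their atoms, so for fixed $N$ there are only polynomially many candidate locations. We show that volatility control can destroy this tractability, already for two inputs. A barycenter point can reach many atoms of an input at once by a cheap martingale move, and choosing these sets of atoms can encode graph coloring. We determine exactly when this happens.

**Main Contributions.**

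- We give an explicit inequality in the weights and $\beta T$ that separates tractable from NP-hard SBB barycenter problems (Theorem 4.1).
- We prove the lower bound at every fixed positive noise level. In the hard range it excludes polynomial-time guarantees for particle descent, whatever the initialization, step sizes or pairwise solver.
- We give an approximation scheme for the decoder, with a nearly matching lower bound in the hard range (Theorem 6.1).

## 2 RELATED WORK

**Complexity of Wasserstein barycenters.** The Wasserstein barycenter [1] of $N$ measures with $n$ atoms each solves a linear program with $n^N$ variables [5]. Altschuler and Boix-Adserà gave a polynomial algorithm in fixed dimension [3] and proved NP-hardness when both $N$ and the dimension grow [4]. The latter is the closest earlier lower bound, and like theirs our reduction embeds a graph through incidence vectors. Their hardness requires many inputs, whereas ours holds for $N=2$. Borgwardt and Patterson [7] prove hardness for three inputs under a tight bound on the support size. We impose no such bound.

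**Weak transport barycenters.** The zero-noise limit of SBB is a weak transport cost with a variance term, of the kind studied in [2]. It lies between $W_2^2$ and the barycentric cost of [11]. Barycenters for the barycentric cost are studied in [8, 16]. In the decoder orientation a Dirac mass is always optimal for that cost [8], so our hard range lies between two easy problems.

**Schrödinger–Bass bridge.** Duality and the structure of optimal bridges are developed in [13, 14]. From this theory we use only the static formula of [13], in the three-variable form given in [18].

**Tools.** We use the Motzkin–Straus theorem [17], Maurey's sampling argument [20], and the ellipsoid method [12].

## 3 THE SBB COST AND ITS BARYCENTERS

Fix $\beta,\varepsilon,T>0$ and put
$$\tau=\varepsilon T,\qquad q=\frac1{1+\beta T}\in(0,1).$$
The cost $\mathsf{SBB}(\mu,\nu)$ is the infimum of $\mathbb E\int_0^T[\frac12|\alpha_t|^2+\frac\beta2\|\sigma_t-\sqrt\varepsilon I_d\|_F^2]\,dt$ over processes $dX_t=\alpha_tdt+\sigma_tdW_t$ from $\mu$ to $\nu$. By [13] and [18, Proposition 6.1], for $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ it equals the infimum of
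$$\mathcal J=\frac1{2T}\mathbb E\big[|Y-X|^2+\beta T|Y-Z|^2\big]-\varepsilon h(Y\mid X)+\frac{\varepsilon d}2\log(2\pi\tau)\tag{1}$$
over square-integrable triples with $X\sim\mu$, $Z\sim\nu$ and $\mathbb E[Y\mid X]=\mathbb E[Z\mid X]$. Here $h$ is differential entropy.

Given positive weights $\lambda_i$ summing to one, each of the four models minimizes
$$\mathcal B(\rho)=\sum_{i=1}^N\big[a_i\,\mathsf{SBB}(\mu_i,\rho)+b_i\,\mathsf{SBB}(\rho,\mu_i)\big]$$
over $\rho\in\mathcal P_2(\mathbb R^d)$, with the following coefficients.

- **Encoder:** $a_i=\lambda_i$, $b_i=0$.
- **Decoder:** $a_i=0$, $b_i=\lambda_i$.
- **Symmetric:** $a_i=b_i=\lambda_i/2$.
- **Markovian:** $N=2$, $a=(\lambda_1,0)$, $b=(0,\lambda_2)$.

We write $\mathcal B^*=\inf\mathcal B$ and call $\mathcal B(\rho)-\mathcal B^*$ the *excess* of $\rho$.

**The computational problem.** The model, $N$, and the rational numbers $\lambda_i,\beta,\varepsilon,T$ are fixed, and constants may depend on them. An instance consists of a dimension $d$ and measures $\mu_i=\sum_jw_{ij}\delta_{z_{ij}}$, each with at most $n$ distinct rational atoms and positive rational masses. We write $L$ for its bit length and $R=\max|z_{ij}|$. Algorithms output finitely supported measures with rational data.

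## 4 THE COMPLEXITY THRESHOLD

Define
$$D=1-q\sum_ia_i,\qquad \kappa=qD,\qquad \mathcal L=\{i:b_i<\kappa\},\qquad \ell=\sum_{i\in\mathcal L}b_i .$$
We call the inputs in $\mathcal L$ *light* and the others *heavy*.

**Theorem 4.1 (Dichotomy).** *Fix any of the four models and any parameters.*

*(a) If $\ell\le\kappa$, then for $\eta\in(0,1)$ one can compute in time $\mathrm{poly}(L,\log(1/\eta))$ a measure with excess at most*
$$\eta+\frac{\varepsilon d}2\log\Big(\frac eq\Big(1+\frac{R^2}{d\tau}\Big)\Big).$$
*For the decoder, the excess is also at most $\eta+\varepsilon\log n$. The value $\mathcal B^*$ can be computed to the same accuracy.*

*(b) If $\ell>\kappa$, then for every fixed $c\in(0,1)$ it is NP-hard to approximate $\mathcal B^*$ within additive error $2^{L^{1-c}}$, or to find a measure with excess at most $2^{L^{1-c}}$. For any constant error, hardness holds even when all numerators and denominators in the instance are polynomially bounded in $n$.*

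The error in (a) is $O(L^2)$, so the two conclusions exclude each other unless $\mathrm P=\mathrm{NP}$. The proof is in Appendix A.

**Corollary 4.2.** *The encoder and Markovian models always fall under (a). With equal weights, the other two models fall under (b) exactly when*
$$\boxed{\ \text{decoder: }\ \beta T<N-1,\qquad\text{symmetric: }\ \beta T<N-1+\sqrt{N(N-1)}.\ }$$

*Proof.* In the encoder and Markovian models at most one $b_i$ is nonzero, so $\ell<\kappa$. In the other two models $\sum_ib_i>\kappa$, so with equal weights $\ell>\kappa$ holds exactly when the inputs are light. This means $1/N<q$ for the decoder and $1/N<1-(1-q)^2$ for the symmetric model. Solving for $\beta T$ gives the claim. ∎

**Remark.** The particle scheme in [18] is stated for $\beta T>1$. This overlaps the hard range for the decoder when $N\ge3$, and for the symmetric model when $N\ge2$. There, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time implementation has polynomially bounded excess on all instances. The obstacle lies in locating the particles. Indeed, Appendix B.2 solves the decoder problem on any given finite support to inverse-polynomial accuracy in randomized polynomial time.

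## 5 THE ZERO-NOISE PROBLEM

Both halves of Theorem 4.1 pass through a quadratic problem. For a pair $(X,Z)$ with $M=\mathbb E[Z\mid X]$, set
$$S(X,Z)=\frac1{2T}\mathbb E\big[|X-M|^2+(1-q)|Z-M|^2\big].$$
Let $\mathsf{SBB}_0(\mu,\nu)$ be its infimum over couplings of $\mu$ and $\nu$. Note that $\mathsf{SBB}_0\le W_2^2/(2T)$. Define $\mathcal B_0$ and $\mathcal B_0^*$ by using $\mathsf{SBB}_0$ in place of $\mathsf{SBB}$, and put $c_d=\frac{\varepsilon d}2\log\frac1q$.

**Proposition 5.1 (Noise comparison).** *For all $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and $s\ge1$,*
$$\Big(1-\frac1s\Big)\mathsf{SBB}_0(\mu,\nu)-\frac{\varepsilon d}2\log s\le\mathsf{SBB}(\mu,\nu)\le\mathsf{SBB}_0(\mu,\nu)+c_d.\tag{2}$$
*If $\nu$ has at most $n$ atoms, then every triple in (1) satisfies*
$$\mathcal J\ge S(X,Z)+c_d-\varepsilon\log n.\tag{3}$$

A *plan* is a jointly distributed family consisting of a square-integrable vector $W$, indices $J_i$ with laws $w_i=(w_{ij})_j$, and random probability vectors $P_i$ with $\mathbb EP_i=w_i$. Here $W$ is the barycenter point, $J_i$ is its source in $\mu_i$, and $P_i$ is the law of its target in $\mu_i$. Put
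$$X_i=z_{iJ_i},\qquad U_i=\mathbb E[W\mid J_i],\qquad M_i=\sum_jP_{ij}z_{ij},$$
and define
$$F=D\,\mathbb E|W|^2+\sum_ia_i\mathbb E\big[q|U_i|^2-2X_i\cdot W\big]+\sum_ib_i\mathbb E\big[q|M_i|^2-2M_i\cdot W\big].\tag{4}$$

**Lemma 5.2.** *Let $C_0=\sum_i(a_i+(1-q)b_i)\int|z|^2d\mu_i$. Then $2T\mathcal B_0(\rho)=C_0+\inf F$, where the infimum is over plans with $W\sim\rho$.*

Formula (4) explains the threshold. For a heavy input it never hurts to choose the target atom in advance and move $W$ toward it, so its choices can be enumerated. The terms of the light inputs are jointly convex when $\ell\le\kappa$. When $\ell>\kappa$, they can represent a nonconvex quadratic program over the simplex.

## 6 THE DECODER CASE

For the decoder we can go below the noise-level error. Let
$$\mathsf V=\frac1{2T}\sum_i\lambda_i\operatorname{Var}(\mu_i),$$
where $\operatorname{Var}$ is the trace of the covariance. The randomized Exponential Time Hypothesis (ETH) states that, for some $c_0>0$, no bounded-error algorithm solves 3-SAT on $r$ variables in time $O(2^{c_0r})$.

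**Theorem 6.1 (Accuracy versus time).** *There is a randomized algorithm for the decoder which, given $k\in\mathbb N$ and $\eta\in(0,1)$, runs in time $L^{O(k)}\mathrm{poly}(1/\eta)$ and satisfies (a) and (b) with probability at least $2/3$.*

*(a) Its excess is at most $\mathsf V/k+\eta$.*

*(b) If $\lambda_{\min}>q$, its excess is at most $\dfrac{\lambda_{\min}}{\lambda_{\min}-q}\cdot\dfrac{\varepsilon\log n}k+\eta$.*

*(c) If $\ell>\kappa$ and the randomized ETH holds, then for every $c\in(0,1)$, no algorithm achieves excess $\mathsf V/k+1$ with probability $2/3$ in time $L^{O(k^{1-c})}$.*

The proof is in Appendix B. For equal weights, every fixed additive accuracy is therefore attainable in time $L^{O(\log L)}$ when $\beta T>N-1$, and NP-hard to attain when $\beta T<N-1$.

## 7 CONCLUSION

We determined which SBB barycenter problems with a fixed number of inputs can be solved in polynomial time up to the noise level. The answer depends on the orientation, the weights and $\beta T$, and is independent of $\varepsilon$. Our lower bounds use growing dimension, so they do not cover planar image data. We also leave open whether the noise-level error in Theorem 4.1(a) can be removed in polynomial time.

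## References

[1] M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[2] J.-J. Alibert, G. Bouchitté, T. Champion. A new class of costs for optimal transport planning. *European J. Appl. Math.*, 2019.

[3] J. Altschuler, E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. *JMLR*, 2021.

[4] J. Altschuler, E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.

[5] E. Anderes, S. Borgwardt, J. Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. *Math. Methods Oper. Res.*, 2016.

[6] A. Bogdanov, K. Obata, L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.

[7] S. Borgwardt, S. Patterson. On the computational complexity of finding a sparse Wasserstein barycenter. *J. Comb. Optim.*, 2021.

[8] E. Cazelles, F. Tobar, J. Fontbona. A novel notion of barycenter for probability distributions based on optimal weak mass transport. *NeurIPS*, 2021.

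[9] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[10] M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1976.

[11] N. Gozlan, N. Juillet. On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.*, 2020.

[12] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] M. Hasenbichler, G. Pammer, S. Thonhauser. A weak transport approach to the Schrödinger–Bass bridge. arXiv:2604.02312, 2026.

[14] P. Henry-Labordère, G. Loeper, O. Mazhar, H. Pham, N. Touzi. Bridging Schrödinger and Bass: a semimartingale optimal transport problem with diffusion control. arXiv:2603.27712, 2026.

[15] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.

[16] F. Krannich. Centroids for weak optimal transport with barycentric cost. arXiv:2609.17784, 2026.

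[17] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

[18] N.-H. Nguyen, T. Nguyen, P. Ishwar, S. Aeron. Schrödinger-Bass bridge barycenter models for measure-valued data. arXiv:2610.29227, 2026.

[19] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 1991.

[20] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

## A MATHEMATICAL PROOFS FOR THE MAIN RESULTS

### A.1 Proof for Proposition 5.1

For a triple in (1), let $M=\mathbb E[Z\mid X]$ and $V=Y-qM-(1-q)Z$. The constraint on the triple reads $\mathbb E[V\mid X]=0$. Completing the square gives
$$\mathbb E\big[|Y-X|^2+\beta T|Y-Z|^2\big]=2T\,S(X,Z)+q^{-1}\mathbb E|V|^2,\tag{5}$$
and hence
$$\mathcal J=S(X,Z)+c_d+\varepsilon\Big[\frac{\mathbb E|V|^2}{2q\tau}+\frac d2\log(2\pi q\tau)-h(Y\mid X)\Big].\tag{6}$$

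Given $(X,Z)$, choose $V\sim\mathcal N(0,q\tau I_d)$ independently. Then $h(Y\mid X)\ge h(V)$, so the bracket in (6) is nonpositive. This proves the upper bound in (2).

For the lower bounds we use the Gaussian entropy inequality $h(\xi)\le\frac{\mathbb E|\xi|^2}{2v}+\frac d2\log(2\pi v)$, valid for all $v>0$. Apply it to $\xi=Y-X$ with $v=s\tau$. Since $h(Y\mid X)\le h(Y-X)$, equations (1) and (5) give the lower bound in (2).

If $Z$ takes at most $n$ values, then
$$h(Y\mid X)\le\log n+h(Y\mid X,Z)\le\log n+h(V).$$
The Gaussian entropy inequality for $V$ with $v=q\tau$ now turns (6) into (3). ∎

### A.2 Proof for Lemma 5.2

Expanding the squares,
$$2T\,S(X,Z)=\mathbb E\big[|X|^2+(1-q)|Z|^2+q|M|^2-2X\cdot M\big].\tag{7}$$
Given couplings for all terms of $\mathcal B_0(\rho)$, glue them along $W\sim\rho$, and let $P_i$ be the conditional law of the $i$-th target index given $W$. Since $D=(1-q)\sum a_i+\sum b_i$, summing (7) gives $C_0+F$.

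Conversely, given a plan, draw $Z_i$ from $P_i$ conditionally on the plan. Then $\mathbb E[Z_i\mid W]=\mathbb E[M_i\mid W]$. By (7) and Jensen's inequality, the couplings $(X_i,W)$ and $(W,Z_i)$ have total cost at most $(C_0+F)/(2T)$. ∎

### A.3 Proof for Theorem 4.1(a)

**Part 1: heavy inputs.** Take a plan and a heavy index $i$. Conditionally on the plan, draw an index $J_i'$ from $P_i$, and set $\xi=z_{iJ_i'}-M_i$. Replace $P_i$ by the point mass at $J_i'$, and $W$ by $W+(b_i/D)\xi$.

Since $\xi$ has conditional mean zero, every $U_l$ is unchanged and all cross terms with the old variables vanish. Thus $F$ changes by
$$\Big(\frac{b_i^2}D+qb_i-\frac{2b_i^2}D\Big)\mathbb E|\xi|^2=-\frac{b_i(b_i-\kappa)}D\,\mathbb E|\xi|^2\le0.\tag{8}$$
Do this for each heavy input in turn. Let $I$ be the tuple of all the $J_i$ and all the new $J_i'$. It takes at most $n^{2N}$ values.

**Part 2: light inputs.** We have
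$$D|W|^2+\sum_{i\in\mathcal L}b_i\big(q|M_i|^2-2M_i\cdot W\big)=\frac{\kappa-\ell}q|W|^2+\sum_{i\in\mathcal L}\frac{b_i}q|W-qM_i|^2.\tag{9}$$
This form is convex because $\ell\le\kappa$. Replace $W$ and the light $P_i$ by their conditional expectations given $I$. The expectation of (9) does not increase, and the other terms of $F$ are unchanged. It therefore suffices to consider plans that are functions of $I$.

For such a plan, minimizing over $W$ alone gives
$$DW+q\sum_ia_iU_i=\sum_i(a_iX_i+b_iM_i).$$
The right side has norm at most $R$. Pairing with $W$ yields $\|W\|_{L^2}\le R/D$, so $|U_i|\le R/(D\sqrt{w_{\min}})$, where $w_{\min}=\min w_{ij}$. Hence we may require $|W|_\infty\le R'$, for an integer $R'\ge2R/(D^2w_{\min})$ of polynomial bit length.

**Part 3: the convex program.** For each value of $I$, use as variables its probability $\pi_I$ and the vectors $y_I=\pi_IW(I)$ and $r_{I,i}=\pi_IP_i(I)$, $i\in\mathcal L$. The constraints are that $\pi\ge0$ has the prescribed marginals and
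$$r_{I,i}\ge0,\qquad|r_{I,i}|_1=\pi_I,\qquad\sum_Ir_{I,i}=w_i,\qquad|y_I|_\infty\le R'\pi_I.$$
They define a rational polytope of polynomial size.

The expectation of (9) is a sum of perspectives of a convex quadratic form, and
$$\mathbb E|U_i|^2=\sum_jw_{ij}^{-1}\Big|\sum_{I:J_i=j}y_I\Big|^2.$$
The remaining terms of $F$ are linear. So $F$ is convex, continuous, efficiently computable and bounded by $2^{\mathrm{poly}(L)}$ on the polytope. The ellipsoid method [12, Chapter 4] finds in time $\mathrm{poly}(L,\log(1/\eta))$ a feasible point within $2T\eta$ of the minimum. By Lemma 5.2, the law $\rho$ of the corresponding $W$ satisfies $\mathcal B_0(\rho)\le\mathcal B_0^*+\eta$.

**Part 4: restoring the noise.** By (2), $\mathcal B(\rho)\le\mathcal B_0^*+c_d+\eta$. Also $\mathcal B_0^*\le\mathcal B_0(\delta_0)\le R^2/(2T)$. Taking $s=1+R^2/(d\tau)$ in (2) therefore gives
$$\mathcal B^*\ge\mathcal B_0^*-\frac{\varepsilon d}2(1+\log s).$$
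For the decoder, (3) also gives $\mathcal B^*\ge\mathcal B_0^*+c_d-\varepsilon\log n$. These inequalities bound the excess of $\rho$ and locate $\mathcal B^*$ as claimed. ∎

### A.4 Proof for Theorem 4.1(b)

Assume $\ell>\kappa$. Then the model is the decoder or the symmetric one, and $|\mathcal L|\ge2$. We reduce from 3-colorability of bounded-degree graphs, which is NP-complete [10]. We first create an inverse-polynomial gap in $\mathcal B_0^*$ and then dilate the instance.

#### A.4.1 Encoding a graph

Let $G$ have $m$ vertices and bounded degree. Let $H$ be the Cartesian product of $G$ with a triangle, and let $\iota$ be its independence number. Independent sets of $H$ are proper partial 3-colorings of $G$. If $G$ is 3-colorable, the three cyclic shifts of a coloring partition $V(H)$ into independent sets of size $m$. Otherwise $\iota\le m-1$.

For $p\in\mathbb R^{V(H)}$ put
$$\phi(p)=|p|^2+2\sum_{xy\in E(H)}p_xp_y-\Big(\sum_xp_x\Big)^2.$$
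The Motzkin–Straus theorem [17] says that the sum of the first two terms has minimum $1/\iota$ over probability vectors. Hence
$$\phi(p)\ge-(1-1/\iota)\,|p|_1^2\qquad\text{for }p\ge0.\tag{10}$$
When $G$ is 3-colorable, let $p^\star$ be the uniform law on one of the three independent sets above, chosen uniformly at random. Then $\phi(p^\star)=-(1-1/m)$, and $\mathbb Ep^\star$ is uniform on $V(H)$.

Orient the edges arbitrarily and define integer matrices by
$$C_+p=\big(p,\ p,\ (p_x+p_y)_{xy\in E(H)}\big),\qquad C_-p=\Big(\sum_xp_x,\ \sum_xp_x,\ (p_x-p_y)_{xy\in E(H)}\Big).$$
Then $|C_+p|^2-|C_-p|^2=2\phi(p)$. By Lagrange's four-square theorem, there are fixed vectors $\sigma_0,\sigma_i\in\mathbb Q^4$ with
$$|\sigma_0|^2=\frac1{\ell-\kappa},\qquad|\sigma_i|^2=\frac1{\kappa-b_i}\quad(i\in\mathcal L).$$

Take a Euclidean space with one common block of coordinates and one private block for each $i\in\mathcal L$. Let $\Phi_ip$ equal $\sigma_0\otimes C_-p$ in the common block, $\sigma_i\otimes C_+p$ in block $i$, and zero elsewhere. For each $i$, the images $\Phi_ie_x$ of the basis vectors are distinct and have bounded norm.

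Set $Q(M)=\kappa\sum_{\mathcal L}b_i|M_i|^2-|\sum_{\mathcal L}b_iM_i|^2$. If $M_i=\Phi_ip_i$ and $\bar p=\ell^{-1}\sum_{\mathcal L}b_ip_i$, Jensen's inequality gives
$$
\begin{aligned}
Q(M)&=\sum_{\mathcal L}b_i|C_+p_i|^2+\frac{\kappa\sum_{\mathcal L}b_i|C_-p_i|^2-\ell^2|C_-\bar p|^2}{\ell-\kappa}\\
&\ge\ell|C_+\bar p|^2-\ell|C_-\bar p|^2=2\ell\,\phi(\bar p).
\end{aligned}\tag{11}
$$
Equality holds when all the $p_i$ coincide.

#### A.4.2 The decoder model

Let each heavy input be $\delta_0$, and let each light input $\mu_i$ be uniform on $\{\Phi_ie_x:x\in V(H)\}$. Here $D=1$, so
$$F=\mathbb E\Big|W-\sum_ib_iM_i\Big|^2+\mathbb EQ(M).$$
By (10) and (11), every plan has $F\ge-2\ell(1-1/\iota)$. If $G$ is 3-colorable, the plan with $P_i=p^\star$ for all light $i$ and $W=\sum b_iM_i$ has $F=-2\ell(1-1/m)$. When $G$ is not 3-colorable, $\inf F$ exceeds this value by at least
$$2\ell\Big(\frac1\iota-\frac1m\Big)\ge\frac{2\ell}{m^2}.\tag{12}$$

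#### A.4.3 The symmetric model

Now $a_i=b_i$, and the encoder terms pull $W$ toward individual atoms. We add coordinates that force each source index to be almost uncorrelated with a label carried by another input. Graph atoms then rarely occur together as sources and as targets.

**The instance.** Put $\delta=m^{-3}$, $\zeta=\delta^{|\mathcal L|}\le\delta^2$ and $K=1/\zeta$. Let $i\mapsto i'$ be a cyclic permutation of $\mathcal L$, and let $\Lambda$ be a large integer constant, chosen below. For $i\in\mathcal L$ define
$$\alpha_i=\min\Big\{1,\frac{b_i}{\kappa-b_i+q^2b_i}\Big\},\qquad\omega_i=\frac{b_i(1+\alpha_i)}{D+qb_i}.$$
These constants are positive, and direct substitution shows that
$$\text{either }\ \omega_i=q\alpha_i,\qquad\text{or }\ \alpha_i=1\text{ and }\omega_i\ge q.\tag{13}$$

Add one coordinate axis for each $i\in\mathcal L$ to the space of A.4.1, which we now call the main space. Heavy inputs are $\delta_0$. A light input $i$ has the following atoms, with zero coordinates on all other new axes.

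| Atom | Mass | Axis $i$ | Axis $i'$ | Main space |
|---|---|---|---|---|
| off | $1-\delta$ | $-K\delta$ | $0$ | $0$ |
| idle | $\delta-\alpha_i\zeta$ | $K(1-\delta)$ | $0$ | $0$ |
| active, $x\in V(H)$ | $\alpha_i\zeta/(3m)$ | $K(1-\delta)$ | $\Lambda/K$ | $\Phi_ie_x/\alpha_i$ |

Consider any plan. For light $i$ we use the following notation.

- $A_i$ is the indicator that $J_i$ is not off, and $\chi_i=A_i-\delta$.
- $B_i\le A_i$ is the indicator that $J_i$ is active.
- $\alpha_ip_i$ is the restriction of $P_i$ to the active atoms, and $s_i=|p_i|_1$.
- $Ku_i$ and $Kv_i$ are the coordinates of $W$ and $M_i$ on axis $i$.

Since $v_i+\delta$ is the mass that $P_i$ gives to the idle and active atoms,
$$\mathbb EB_i\le\zeta,\qquad\mathbb Es_i=\zeta,\qquad0\le\alpha_is_i\le v_i+\delta\le1.\tag{14}$$
Write $\tilde u_i=u_i-\omega_i\chi_i$ and $\tilde v_i=v_i-\alpha_i\chi_i$. Define two nonnegative defects by
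$$\mathsf e^2=\sum_{j\in\mathcal L}\mathbb E\Big[\tilde u_j^2+\tilde v_j^2+\sum_{l\ne j}\mathbb E[u_j\mid J_l]^2\Big],\qquad\mathsf g=\sum_{i\in\mathcal L}\mathbb E[s_i(1-A_{i'})].$$
In this subsection, $c,C>0$ denote constants independent of $m$, $\Lambda$ and the plan.

For distinct light $i,j$, conditioning on $J_i$ gives $|\mathbb E[B_iu_j]|\le\mathsf e$, and so $\omega_j\mathbb E[B_i\chi_j]\le2\mathsf e$. Together with (14), this yields
$$\mathbb E[B_iA_j]\le\delta\zeta+C\mathsf e,\qquad s_j\le A_j+C(\delta+|\tilde v_j|).\tag{15}$$

**Part 1: the new axes.** The functional $F$ is additive over coordinates. Axis $j=i'$ contributes
$$
\begin{aligned}
F_j={}&K^2\,\mathbb E\Big[Du_j^2+b_j\big(qv_j^2-2(\chi_j+v_j)u_j\big)+q\sum_lb_l\,\mathbb E[u_j\mid J_l]^2\Big]\\
&-2\Lambda b_i\,\mathbb E[(B_i+\alpha_is_i)u_j]+qb_i\alpha_i^2\Lambda^2K^{-2}\,\mathbb Es_i^2 .
\end{aligned}
$$
In the first expectation, keep the terms $l\ne j$ as they are and expand the rest around $(u_j,v_j)=(\omega_j\chi_j,\alpha_j\chi_j)$.

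- The constant term is $f_j=\delta(1-\delta)\big[(D+qb_j)\omega_j^2+qb_j\alpha_j^2-2b_j(1+\alpha_j)\omega_j\big]$.
- The term linear in $\tilde u_j$ vanishes by the definition of $\omega_j$, since $\chi_j$ is a function of $J_j$.
- The term linear in $\tilde v_j$ is $2b_j(q\alpha_j-\omega_j)\mathbb E[\chi_j\tilde v_j]$. It is nonnegative by (13), because $\alpha_j=1$ and $v_j\in[-\delta,1-\delta]$ imply $\chi_j\tilde v_j\le0$.
- The quadratic term is at least $\mathbb E[D\tilde u_j^2-2b_j\tilde u_j\tilde v_j+qb_j\tilde v_j^2]$. This form is positive definite because $b_j<qD$.

For the second line of $F_j$, use $|\mathbb E[B_iu_j]|\le\mathsf e$ and
$$\mathbb E[s_iu_j]=\omega_j\big((1-\delta)\zeta-\mathbb E[s_i(1-A_j)]\big)+\mathbb E[s_i\tilde u_j].$$
With $F'=K^2\sum_jf_j-2\Lambda(1-\delta)\zeta\sum_{i\in\mathcal L}b_i\alpha_i\omega_{i'}$, we obtain
$$\sum_jF_j\ge F'+cK^2\mathsf e^2-C\Lambda\mathsf e+c\Lambda\mathsf g.\tag{16}$$
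If $\mathsf e=\mathsf g=0$, the same computation gives $\sum_jF_j\le F'+C\Lambda^2K^{-2}$.

**Part 2: the main space.** Here $W,X_i,U_i,M_i$ denote components in the main space. Thus $M_i=\Phi_ip_i$, $|M_i|\le Cs_i$ and $|X_i|\le CB_i$ for light $i$, while $X_i=M_i=0$ for heavy $i$. Put $t_i=b_i/(D+qb_i)$. Expanding the squares and using $\mathbb E[U_i\cdot X_i]=\mathbb E[W\cdot X_i]$ verifies the identity
$$
\begin{aligned}
F_{\rm main}={}&D\,\mathbb E\Big|W-\sum_it_iX_i-\frac1D\sum_ib_iM_i\Big|^2+q\sum_ib_i\mathbb E|U_i-t_iX_i|^2\\
&+\frac1D\mathbb EQ(M)+F''-\Xi.
\end{aligned}\tag{17}
$$
Here $F''=-\sum_ib_it_i\mathbb E|X_i|^2$ depends only on the instance, and
$$\Xi=D\sum_{i\ne l}t_it_l\,\mathbb E[X_i\cdot X_l]+2\sum_{i,l}t_ib_l\,\mathbb E[X_i\cdot M_l].$$

For distinct light $i,l$, (15) bounds both $\mathbb E[B_iB_l]$ and $\mathbb E[B_is_l]$ by $C(\delta\zeta+\mathsf e)$. For $l=i$, we use $B_is_i\le CB_iA_{i'}+s_i(1-A_{i'})$. Multiplying the second inequality of (15) by $s_j$ also bounds $\mathbb Es_j^2$. Altogether,
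$$|\Xi|\le C(\delta\zeta+\mathsf e+\mathsf g),\qquad\mathbb E|\bar p|_1^2\le\max_j\mathbb Es_j^2\le\zeta+C(\delta\zeta+\mathsf e).\tag{18}$$

**Part 3: a lower bound for every plan.** Combining (10), (11) and (16)–(18),
$$F\ge F'+F''-\frac{2\ell\zeta}D\Big(1-\frac1\iota\Big)-C\delta\zeta+(c\Lambda-C)\mathsf g+cK^2\mathsf e^2-C(1+\Lambda)\mathsf e.$$
Fix $\Lambda\ge C/c$. The last two terms sum to at least $-O(K^{-2})$, and $K^{-2}=\zeta^2\le\delta\zeta$. Hence
$$\inf F\ge F'+F''-\frac{2\ell\zeta}D\Big(1-\frac1\iota\Big)-O(\delta\zeta).\tag{19}$$

**Part 4: a plan for colorable graphs.** Take the $J_i$ and $p^\star$ mutually independent. Let $\Omega$ be the event that $A_i=1$ for all $i\in\mathcal L$. It has probability $\zeta$.

For light $i$, let $P_i$ equal $\alpha_i1_\Omega\,p^\star$ on the active atoms and $1-\delta-\alpha_i\chi_i\ge0$ on the off atom. The idle atom receives the remainder $(1-\alpha_i)\delta+\alpha_i(A_i-1_\Omega)\ge0$. Then $\mathbb EP_i=w_i$ and $v_i=\alpha_i\chi_i$.

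Set $u_i=\omega_i\chi_i$, and choose the main component of $W$ so that the first square in (17) vanishes. Then $\mathsf e=\mathsf g=0$, and (11) gives $\mathbb EQ(M)=-2\ell\zeta(1-1/m)$. By independence,
$$|U_i-t_iX_i|\le C\big(\zeta+\mathbb P(\Omega\mid J_i)\big),\qquad\mathbb E\big[\mathbb P(\Omega\mid J_i)^2\big]\le\zeta^2/\delta\le\delta\zeta.$$
Therefore
$$\inf F\le F'+F''-\frac{2\ell\zeta}D\Big(1-\frac1m\Big)+O(\delta\zeta).\tag{20}$$

The numbers $F'$ and $F''$ are computable in polynomial time. Since $\delta=m^{-3}$ and $D\le1$, (19) and (20) separate colorable from non-colorable graphs by at least $\ell\zeta/m^2$ for all large $m$.

#### A.4.4 Restoring the noise

In both models we have built an instance of polynomial size with polynomially bounded numerators and denominators. By Lemma 5.2, its value $\mathcal B_0^*$ decides colorability with a gap of $1/\mathrm{poly}(m)$.

Multiply all atoms by an integer $t\ge2$, and mark the new objectives with a superscript $(t)$. The zero-noise optimum becomes $t^2\mathcal B_0^*$. Inequality (2) with $s=t^2$ gives
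$$\big|t^{-2}\inf\mathcal B^{(t)}-\mathcal B_0^*\big|\le t^{-2}\,\mathrm{poly}(m)\log t.\tag{21}$$
If $\rho$ has excess at most $\Delta$ for $\mathcal B^{(t)}$, the same inequality gives
$$(1-t^{-2})\,\mathcal B_0^{(t)}(\rho)\le t^2\mathcal B_0^*+c_d+\Delta+\varepsilon d\log t,$$
and hence
$$0\le t^{-2}\mathcal B_0^{(t)}(\rho)-\mathcal B_0^*\le t^{-2}\big(2\Delta+\mathrm{poly}(m)\log t\big).\tag{22}$$
For finitely supported $\rho$, (7) expresses $\mathcal B_0^{(t)}(\rho)$ through convex quadratic programs, so it can be evaluated in polynomial time.

Given an integer $\Delta\ge1$, take $t=m^{C_1}\Delta$ with $C_1$ a large constant. By (21) and (22), either a $\Delta$-approximation of the value or a measure of excess at most $\Delta$ decides colorability. For constant $\Delta$, all numbers stay polynomially bounded. For $\Delta=2^r$, the instance has length $L\le r\,\mathrm{poly}(m)$. Taking $r$ to be a sufficiently large power of $m$ gives $L^{1-c}\le r$, with $c$ as in the theorem. ∎

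## B THE DECODER APPROXIMATION SCHEME

### B.1 A small candidate support

Let $\mathcal N_k$ be the set of points $\sum_i\frac{\lambda_i}k\sum_{r=1}^kz_{ij_{ir}}$, over all choices of indices $j_{ir}$. It has at most $n^{Nk}$ elements.

Fix $\eta'>0$. Take triples $(W,Y_i,Z_i)$ as in (1), glued along $W$, with $\sum\lambda_i\mathcal J_i\le\mathcal B^*+\eta'$. Put
$$M_i=\mathbb E[Z_i\mid W],\qquad\bar M=\sum_i\lambda_iM_i,\qquad\mathsf v_i=\mathbb E|Z_i-M_i|^2.$$
Following Maurey's argument, draw for each $i$ fresh samples $Z_{i1},\dots,Z_{ik}$ from the law of $Z_i$ given $W$, all conditionally independent. Set $\hat W=\sum_i\frac{\lambda_i}k\sum_rZ_{ir}\in\mathcal N_k$.

Given $W$, the vector $\hat W$ is independent of $(Y_i,Z_i)$. Hence $\mathbb E[Y_i-Z_i\mid\hat W]=0$ and $h(Y_i\mid\hat W)\ge h(Y_i\mid W)$. Moreover,
$$\sum_i\lambda_i\mathbb E|Y_i-\hat W|^2=\sum_i\lambda_i\mathbb E|Y_i-\bar M|^2+\frac1k\sum_i\lambda_i^2\mathsf v_i.$$
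The first sum on the right is at most $\sum_i\lambda_i\mathbb E|Y_i-W|^2$, because $\bar M$ minimizes this expression among functions of $W$. By (1), the law of $\hat W$ has excess at most
$$\eta'+\frac1{2Tk}\sum_i\lambda_i^2\mathsf v_i.\tag{23}$$
Since $\mathsf v_i\le\operatorname{Var}(\mu_i)$, this is at most $\eta'+\mathsf V/k$.

Suppose now that $\lambda_{\min}>q$. By (2) and (3),
$$\sum_i\lambda_iS(W,Z_i)\le\mathcal B_0^*+\varepsilon\log n+\eta'.$$
All inputs are heavy, so (8) with $D=1$ and $\kappa=q$ gives
$$\mathcal B_0^*\le\sum_i\lambda_iS(W,Z_i)-\frac1{2T}\sum_i\lambda_i(\lambda_i-q)\mathsf v_i.$$
It follows that $\frac1{2T}\sum\lambda_i^2\mathsf v_i\le\frac{\lambda_{\min}}{\lambda_{\min}-q}(\varepsilon\log n+\eta')$. Insert this into (23) and let $\eta'\to0$. To prove parts (a) and (b) of Theorem 6.1, it remains to minimize $\mathcal B$ over measures on $\mathcal N_k$ to accuracy $\eta$.

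### B.2 The fixed-support problem

Fix one input and drop its index. Let $g_j$ be the density of $\mathcal N((1-q)z_j,q\tau I_d)$. For a probability vector $p$, define
$$\mathcal H(p)=\sup\{h(\xi)+\mathbb E\log g_J(\xi):J\sim p\},$$
where the supremum is over joint laws of an index $J$ and a square-integrable vector $\xi$. This function is finite and concave.

Apply (6) conditionally on $X=x$, with $\xi=Y-qM$. The constraint $\mathbb E[V\mid X]=0$ can be dropped, since translating $\xi$ to enforce it preserves entropy and does not increase $\mathbb E|V|^2$. For finitely supported $\rho$ we obtain
$$\mathsf{SBB}(\rho,\mu)=c_d+\inf\Big\{S(X,Z)-\varepsilon\sum_x\rho_x\mathcal H(p_x)\Big\},\tag{24}$$
where the infimum is over conditional laws $p_x$ of the target index with $\sum_x\rho_xp_x=w$.

We approximate $\mathcal H$ by sampling. Let $\bar g$ be the average of the $g_j$, draw independent $\xi_1,\dots,\xi_r$ from $\bar g$, and put $G_{sj}=g_j(\xi_s)/(r\bar g(\xi_s))$. Define the concave function
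$$\hat{\mathcal H}(p)=\max\Big\{\sum_{s,j}\gamma_{sj}\log\frac{G_{sj}}{\sum_l\gamma_{sl}}:\ \gamma\ge0,\ \sum_s\gamma_{sj}=p_j\Big\}.$$
For nonzero $y\ge0$, the Gibbs variational principle gives
$$\sup_p\Big\{\mathcal H(p)+\sum_jp_j\log y_j\Big\}=\log\int\max_jy_jg_j,$$
$$\sup_p\Big\{\hat{\mathcal H}(p)+\sum_jp_j\log y_j\Big\}=\log\sum_s\max_jy_jG_{sj}.$$

By homogeneity we may assume $\max_jy_j=1$. The integral is then at least $1$, and the last sum is an average of $r$ independent $[0,n]$-valued variables whose mean is that integral. Both are $n$-Lipschitz in $y$ for the maximum norm. By Hoeffding's inequality on a grid, $r=\mathrm{poly}(n/\eta')$ samples make the two logarithms differ by at most $\eta'$ for all $y$, with probability at least $1-1/(3N)$.

For each of the two suprema, every $p$ is a maximizer for some $y$. To see this, take a supergradient within the face whose relative interior contains $p$, and set $y_j=0$ off that face. It follows that $|\mathcal H-\hat{\mathcal H}|\le\eta'$ everywhere.

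Now replace $\mathcal H$ by $\hat{\mathcal H}$ in (24), for each input. By (7), the resulting barycenter objective is convex in the masses $\rho_x$ and the products $\rho_x\gamma_{sj}$, with one array $\gamma$ for each point $x$ and each input. Indeed, it is a sum of perspectives of explicit convex functions. The constraints are linear, and there are $|\mathcal N_k|\,\mathrm{poly}(n/\eta')$ variables.

Each $\log G_{sj}$ is $O(R)$-Lipschitz in $\xi_s$, so polynomially many bits per sample suffice. The ellipsoid method, with $\eta'$ a small multiple of $\eta$, proves parts (a) and (b). The same argument applies to any given finite support. ∎

### B.3 Proof for Theorem 6.1(c)

We use the following consequence of the quasi-linear PCP theorem [9] and the linear-size gap-preserving reductions of [19, 6]. There is a polynomial-time map from 3-CNF formulas with $s$ clauses to bounded-degree graphs with $m\le s(\log s)^{O(1)}$ vertices such that:

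- satisfiable formulas give 3-colorable graphs;
- for unsatisfiable formulas, every 3-coloring has $\Omega(m)$ monochromatic edges.

In the second case the degree bound gives $\iota\le(1-c_1)m$ for a constant $c_1>0$.

Apply A.4.2 to this graph and dilate by $t$. By the left side of (12), the gap in the zero-noise optimum is at least $c_2t^2/m$ for a constant $c_2>0$. The atoms have norm $O(t)$, so $\mathsf V=O(t^2)$.

Choose $k=C_2m$ with $C_2$ so large that $\mathsf V/k\le c_2t^2/(8m)$, and let $t$ be a sufficiently large power of $m$. By (22), a measure with excess at most $\mathsf V/k+1$ then decides satisfiability. Since $L=\mathrm{poly}(m)$, running time $L^{O(k^{1-c})}$ would solve 3-SAT in time
$$2^{O(m^{1-c}\log m)}=2^{o(s)}.$$
By the sparsification lemma [15], this contradicts the randomized ETH. ∎
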